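# The optimal value functions of stable indefinite quadratic programs and a Pierce–Birkhoff theorem in mixed strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions on a polytope are optimal value functions of indefinite quadratic programs whose data depend polynomially on the parameter and stay in the region where the optimal value is finite and continuous. They are the continuous functions whose increments, on each of finitely many pieces, have a bounded expansion with separated variables. Each of them is also the value of a stable linear program, and of a matrix game, with affine data; the sizes of these problems are not restricted. The main step is a gluing theorem proved by resolution of singularities. It implies that every continuous piecewise polynomial function with finitely many pieces, in any number of variables, is the value of a matrix game with polynomial entries. This is the assertion of the Pierce–Birkhoff conjecture with mixed strategies in place of pure ones. A Lipschitz piecewise rational function, in contrast, need not have such a representation.

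**Key words:** Quadratic programming, optimal value function, piecewise polynomial function, matrix game, Pierce–Birkhoff conjecture

## 1. Introduction

A basic task of parametric optimization is to describe how the optimal value of a well-posed problem can depend on its data. We consider the quadratic programming (QP) problem

$$\min\ c^Tx+\tfrac12x^TDx\quad\text{subject to}\quad Ax\ge b. \tag{1}$$

Its data $\omega=(D,A,c,b)$ belong to

$$\Omega:=\mathbb R_S^{n\times n}\times\mathbb R^{m\times n}\times\mathbb R^n\times\mathbb R^m,$$

where $\mathbb R_S^{n\times n}$ is the space of symmetric matrices. The matrix $D$ may be indefinite. Let $\varphi(\omega)\in\mathbb R\cup\{\pm\infty\}$ be the optimal value of (1).

Tam [20, Theorem 2.1, Lemma 2.4 and Remark 2.2] proved that $\varphi$ is finite and continuous at $\omega$ if and only if

(a) $Ax_0>b$ for some $x_0$, and

(b) $v^TDv>0$ for every $v\ne0$ with $Av\ge0$,

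and that (1) then has a solution. Let $P\subset\mathbb R^d$ be a nonempty polytope. We call a map $\omega:P\to\Omega$ *stable* if (a) and (b) hold at every $\omega(p)$. A function on $P$ is a *stable value function* if it equals $\varphi\circ\omega$ for some $m,n$ and some stable polynomial map $\omega$.

The paper [20] ends with a discussion of whether $\varphi$ is piecewise quadratic in $(c,b)$. Lee, Tam and Yen [11] showed that it need not be so with polyhedral pieces. Further results for fixed $D$ and $A$ are in [4, 17]. When the constraint matrix varies, rational pieces occur already for matrix games and linear programs [7, 19]. These results give properties that a value function has or may lack. We ask for a complete description: *which functions are stable value functions?*

Say that a function $F$ has *separable increments* on a set $S\subset\mathbb R^d$ if there are finitely many indices $i_1,\dots,i_r$ and bounded functions $\mu_k,\nu_k:S\to\mathbb R$ such that

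$$F(p)-F(q)=\sum_{k=1}^r(p_{i_k}-q_{i_k})\,\mu_k(p)\,\nu_k(q)\qquad\text{for all }p,q\in S. \tag{2}$$

No regularity is required of $S$, $\mu_k$ or $\nu_k$. For example, a polynomial has separable increments on every bounded set.

We prove that $F:P\to\mathbb R$ is a stable value function if and only if it is continuous and $P$ is a finite union of sets on which $F$ has separable increments (Theorem 3.1). Thus continuity is the only compatibility needed between the pieces, however singular their boundaries are. Moreover, the representing problem can always be taken to be a matrix game with affine entries.

For polynomial pieces, this gluing question is close to a classical one. The Pierce–Birkhoff conjecture [5, 15] is the assertion that every continuous piecewise polynomial function on $\mathbb R^d$ has the form $\min_j\max_iM_{ij}(p)$, for a finite matrix $M$ of polynomials. Mahé [15] proved it for $d\le2$. We prove, for every $d$, the assertion obtained by allowing the two players to use mixed strategies (Theorem 3.2).

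Section 2 contains the gluing theorem. Section 3 contains the characterization, its consequences, examples, and a comparison with earlier representation theorems. Section 4 gives some concluding remarks.

The main external tool is Hironaka's principalization theorem, in the form given in [9]. The reduction to pairs of ultrafilters and our notion of a negligible function follow Madden's theory of separating ideals [14]. The further reduction to a connectedness statement follows Lucas, Madden, Schaub and Spivakovsky [13]. Blow-ups were used to study separating ideals in dimension two in [1]. The operation $(u,v,s)\mapsto uv/s$ comes from the theory of Arf rings [3, 12], and (2) is an analogue of the strict closure studied in [12]. The new point is that principalization can be carried out using only functions that are large enough to have the same sign at both ultrafilters.

We use the following terminology. The *value* of a matrix $M$ is

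$$\operatorname{val}M:=\min\Big\{\max_i(Mx)_i:\ x\ge0,\ \sum_jx_j=1\Big\}.$$

A function $F$ is a *selection* of $g_1,\dots,g_N$ if $F(p)\in\{g_1(p),\dots,g_N(p)\}$ at every point of its domain. *Piecewise polynomial* means a selection of finitely many polynomials. For elementary facts on semialgebraic sets we refer to [6].

## 2. Continuous selections of elementary functions

In this section we introduce a class of game values and prove that, on a polytope, it is closed under continuous selections. Several lemmas come first.

For real $u,v$ put

$$u\diamond v:=\min_{0\le t\le1}\max\{tu,\ (1-t)v,\ 0\}.$$

This is the parallel sum $uv/(u+v)$ of [2] if $u,v>0$, and it is $0$ otherwise. We have

$$|u\diamond v-u'\diamond v'|\le|u-u'|+|v-v'|,\qquad \tfrac12\min\{u,v\}\le u\diamond v\le\min\{|u|,|v|\}. \tag{3}$$

A function on $\mathbb R^d$ is *elementary* if it is obtained from affine functions by finitely many linear combinations and operations $\diamond$. Elementary functions are Lipschitz and semialgebraic, and they are closed under composition.

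**LEMMA 2.1.** *(i) The maximum and the minimum of two elementary functions are elementary.*

*(ii) For every $\kappa>0$ there is an elementary function $T_\kappa$ on $\mathbb R^3$ such that $T_\kappa(u,v,s)=uv/s$ whenever $s\neq0$ and $|u|,|v|\le\kappa|s|$.*

*(iii) Every elementary function has the form $\operatorname{val}M(p)$, where $M$ has affine entries.*

*Proof.* (i) Use $\max\{u,v\}=v+2\big((u-v)\diamond(u-v)\big)$.

(ii) The elementary function

$$G(u,s):=s-2\big((s+u)\diamond(s-u)\big)+2\big((-s-u)\diamond(u-s)\big)$$

equals $u^2/s$ if $s\ne0$ and $|u|\le|s|$. Take

$$T_\kappa(u,v,s):=\kappa^2\Big[G\Big(\frac{u+v}{2\kappa},s\Big)-G\Big(\frac{u-v}{2\kappa},s\Big)\Big].$$

(iii) An affine function is the value of a $1\times1$ matrix. The value is positively homogeneous, and $\operatorname{val}(-M^T)=-\operatorname{val}M$ by the minimax theorem. The matrix with entry $M_{ij}+N_{kl}$ in row $(i,k)$ and column $(j,l)$ has value $\operatorname{val}M+\operatorname{val}N$. Finally, the definitions give

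$$\operatorname{val}\begin{bmatrix}M&0\\0&N\\0&0\end{bmatrix}=(\operatorname{val}M)\diamond(\operatorname{val}N).\qquad\square$$

The next statement is order reduction for a marked ideal with marking $1$.

**LEMMA 2.2** (Hironaka; see [9, Theorem 3.69]). *Let $X$ be a smooth irreducible variety over $\mathbb R$, let $\Gamma$ be a simple normal crossing divisor on $X$, and let $\mathcal I$ be a nonzero coherent ideal sheaf. There is a finite sequence of triples $(X_j,\Gamma_j,\mathcal I_j)$, starting with $(X,\Gamma,\mathcal I)$ and ending with a triple whose ideal is the unit ideal, such that:*

*(i) $X_{j+1}$ is the blow-up of $X_j$ along a smooth center $Z_j$ on which $\mathcal I_j$ vanishes and which has simple normal crossings with $\Gamma_j$;*

*(ii) $\Gamma_{j+1}$ is the simple normal crossing divisor formed by the strict transform of $\Gamma_j$ and the exceptional divisor;*

*(iii) $\mathcal I_{j+1}$ is the pull-back of $\mathcal I_j$, divided once by the ideal of the exceptional divisor.*

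Centers of codimension one are allowed. Such a blow-up leaves the variety unchanged, and its exceptional divisor is the center itself.

Fix a closed cube $Q\subset\mathbb R^d$. Let $\mathcal U$ be the set of ultrafilters of semialgebraic subsets of $\mathbb R^d$ that contain $Q$ and contain no nowhere dense set. A statement holds *at* $\alpha\in\mathcal U$ if it holds at all points of some member of $\alpha$.

Every nonzero element of the field $K:=\mathbb R(p_1,\dots,p_d)$ is either positive or negative at $\alpha$. If $z\in K$ is bounded at $\alpha$, then it has a limit at $\alpha$, namely $\sup\{t\in\mathbb R:z\ge t\text{ at }\alpha\}$. We shall use the following compactness property.

(C) If a set $S_\alpha\in\alpha$ is chosen for each $\alpha\in\mathcal U$, then finitely many of these sets cover a dense subset of $Q$.

Indeed, otherwise the sets $Q\setminus S_\alpha$ and the complements of the nowhere dense semialgebraic sets would have the finite intersection property. They would then all belong to some $\beta\in\mathcal U$, contradicting $S_\beta\in\beta$.

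Until the end of Lemma 2.5, fix $\alpha,\beta\in\mathcal U$. A semialgebraic function $g$, defined outside a nowhere dense set, is *negligible* if there is an elementary function $h$ with

$$|g|\le h\ \text{ at }\alpha,\qquad h\le0\ \text{ at }\beta. \tag{4}$$

Negligible functions form a vector space. If $g$ is negligible and $|g'|\le C|g|$ at $\alpha$ for a constant $C$, then $g'$ is negligible.

Let $W$ be the vector space of those $z\in K$ for which a single elementary function agrees with $z$ both at $\alpha$ and at $\beta$. Then:

(S) A non-negligible element of $W$ has the same sign at $\alpha$ and at $\beta$.

Otherwise the elementary function representing it, or its negative, would serve as $h$ in (4).

**LEMMA 2.3.** *For $s\in W\setminus\{0\}$, the set*

$$B_s:=\{z\in K:\ z\text{ is bounded at }\alpha\text{ and at }\beta,\ \ sz\in W\}$$

*is an $\mathbb R$-algebra. If $z\in B_s\setminus\{0\}$ and $1/z$ is bounded at $\alpha$ and at $\beta$, then $1/z\in B_s$.*

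*Proof.* Clearly $B_s$ is a vector space containing $1$. For $z,z'\in B_s$ and large $\kappa$, we have $szz'=T_\kappa(sz,sz',s)$ at $\alpha$ and at $\beta$. If $1/z$ is bounded at both, then likewise $s/z=T_\kappa(s,s,sz)$. $\square$

A *model* consists of the following objects:

- a smooth variety $X$ over $\mathbb R$, with a morphism $\pi$ to affine $d$-space that is a composition of blow-ups along smooth centers;
- a simple normal crossing divisor $\Gamma$ on $X$;
- a real point $\xi\in X$, with local ring $\mathcal O\subset K$ and maximal ideal $\mathfrak m$;
- an element $e\in\mathcal O$.

These objects must satisfy three conditions.

(M1) Every $z\in\mathcal O$ has the limit $z(\xi)$ at $\alpha$ and at $\beta$.

(M2) A local equation of each component of $\Gamma$ through $\xi$ has the same sign at $\alpha$ and at $\beta$. The element $e$ is a unit times a product of powers of these equations.

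(M3) $e\mathcal O\subset W$.

Suppose that the constant $1$ is not negligible, and let $\xi$ be the limit of $p$ at $\alpha$. Applying (S) to $p_i-t$ for all $t\ne\xi_i$ shows that $\xi$ is also the limit of $p$ at $\beta$. By Lemma 2.3, $B_1$ contains the local ring at $\xi$. Hence affine space, with $\Gamma=\emptyset$, this point $\xi$ and $e=1$, is a model. We call it the *initial model*.

**LEMMA 2.4.** *Let a model be given, and let $\mathfrak a\subset\mathcal O$ be an ideal such that $e\mathfrak a$ contains a non-negligible element. Then there is a model, denoted by primes, such that*

$$\mathcal O\subset\mathcal O',\qquad\mathfrak m\subset\mathfrak m',\qquad e'\mathcal O'=e\mathfrak a\mathcal O'.$$

*Proof.* Choose a coherent ideal sheaf on $X$ with stalk $\mathfrak a$ at $\xi$, and apply Lemma 2.2. It is enough to construct a model on the first blow-up such that $\mathcal O\subset\mathcal O'$, $\mathfrak m\subset\mathfrak m'$ and

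$$e'\mathfrak a'=e\mathfrak a\mathcal O', \tag{5}$$

where $\mathfrak a'$ is the stalk of the transformed ideal. Indeed, $e'\mathfrak a'$ then contains the same non-negligible element, so we can repeat the construction until the ideal is the unit ideal.

If the center does not contain $\xi$, nothing changes locally and we take $e'=e$. Otherwise, choose regular parameters $z_1,\dots,z_d$ at $\xi$ such that the center has the ideal $(z_1,\dots,z_r)$ and every component of $\Gamma$ through $\xi$ is a coordinate hypersurface. Number them so that $|z_i|\le|z_1|$ at $\alpha$ for $i\le r$. Put

$$e':=ez_1\in W.$$

Since $\mathfrak a\subset(z_1,\dots,z_r)$, every element of $e\mathfrak a$ is bounded at $\alpha$ by a constant multiple of $|e'|$. Thus $e'$ is not negligible. By (S) and (M2), both $e'$ and $z_1$ have the same sign at $\alpha$ as at $\beta$.

For $2\le i\le r$, let $t_i$ be the limit of $z_i/z_1$ at $\alpha$. If $t\ne t_i$, then

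$$e'\,(z_i/z_1-t)=e(z_i-tz_1)$$

belongs to $W$ and is not negligible. So $z_i/z_1-t$ has the same sign at $\alpha$ and at $\beta$. It follows that $z_i/z_1$ has the limit $t_i$ at $\beta$ too.

Let $\xi'$ be the point over $\xi$ at which $z_i/z_1=t_i$ for $2\le i\le r$. Its local ring $\mathcal O'$ is the localization of $\mathcal O[z_2/z_1,\dots,z_r/z_1]$ at $\xi'$. Therefore (M1) holds.

The components of $\Gamma'$ through $\xi'$ have the equation $z_1$, or equations $z_i$ or $z_i/z_1$, where $z_i$ defines a component of $\Gamma$. All of these have equal signs at $\alpha$ and $\beta$. The divisor of $e'$ near $\xi'$ is supported in $\Gamma'$. Hence (M2) holds.

By (M3) for the given model, $B_{e'}$ contains $\mathcal O$ and the quotients $z_i/z_1$, $i\le r$. By Lemma 2.3 it contains $\mathcal O'$, which is (M3) for the new model. Finally, $\mathfrak a'=z_1^{-1}\mathfrak a\mathcal O'$, and (5) follows. $\square$

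The next lemma is the central step.

**LEMMA 2.5.** *For every finite family of non-negligible elementary functions, there is a connected subset of $\mathbb R^d$ on which none of them vanishes and which contains a member of $\alpha$ and a member of $\beta$.*

*Proof.* For the empty family take $\mathbb R^d$. Otherwise $1$ is not negligible, since elementary functions are bounded on $Q$. So the initial model exists.

After changing signs, each function $g$ of the family is positive at $\alpha$. Choose a finite list

$$w_k=u_k\diamond v_k,\qquad k=1,\dots,N,$$

which contains all the functions $g\diamond g=\frac12\max\{g,0\}$, and in which $u_k,v_k$ are fixed linear combinations of $1,p_1,\dots,p_d,w_1,\dots,w_{k-1}$. It suffices to find a set of the required kind on which every non-negligible $w_k$ is positive.

*Step 1: a truncated computation.* Given a model, call $z\in\mathcal O$ *large* if it divides $e$ in $\mathcal O$, and *small* if $z\in e\mathfrak m$. No element is both.

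Define $\hat u_k,\hat v_k,\hat w_k\in K$ recursively. The *inputs* $\hat u_k,\hat v_k$ are the linear combinations that define $u_k,v_k$, with $\hat w_j$ in place of $w_j$. The index $k$ is *active* if both inputs are large and positive at $\alpha$. Put

$$\hat w_k:=\frac{\hat u_k\hat v_k}{\hat u_k+\hat v_k}\quad\text{if $k$ is active},\qquad\hat w_k:=0\quad\text{otherwise}.$$

The model is *good at $k$* if each of $\hat u_k,\hat v_k$ is large or small and, when both are large, one divides the other. It is *good* if it is good at every $k$.

Suppose that the model is good at an active index $k$. One of the two ratios of the inputs lies in $\mathcal O$, and its value at $\xi$ is nonnegative by (M1). Hence

$$\theta_k:=\frac{\hat u_k}{\hat u_k+\hat v_k}\in\mathcal O,\qquad\hat w_k=(1-\theta_k)\hat u_k=\theta_k\hat v_k. \tag{6}$$

In the initial model, the large elements are the units and the small elements are the nonunits. Induction on $k$, using (6), shows that this model is good.

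*Step 2: there is a good model whose small inputs are all negligible.* Suppose that a good model has a non-negligible small input. Let $\mathfrak a\subset\mathfrak m$ be generated by the elements $z/e$, where $z$ runs over the small inputs. Lemma 2.4 gives a new model in which these inputs generate $e'\mathcal O'$. In particular, $e'\in e\mathfrak m'$.

Perform the truncated computation in the new model and denote its results by primes. We show by induction on $k$ that the new model is good at $k$ and that

$$\hat w_k'-\hat w_k\in e'\mathcal O'. \tag{7}$$

Let $z$ be one of $\hat u_k,\hat v_k$, and let $z'$ be the corresponding new input. By induction, $z'-z\in e'\mathcal O'$.

If $z$ was large, then $e'\in z\mathfrak m'$, so $z'\in z(1+\mathfrak m')$. Thus $z'$ is large and has the same sign at $\alpha$ as $z$. If $z$ was small, then $z'\in e'\mathcal O'$. So $z'$ is either small or a unit times $e'$. In the latter case it is large, and every large element divides it. It follows that the new model is good at $k$.

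If $k$ was active, it remains active, and (6) gives

$$\hat w'_k-\hat w_k=(1-\theta_k)(1-\theta'_k)(\hat u'_k-\hat u_k)+\theta_k\theta_k'(\hat v'_k-\hat v_k)\in e'\mathcal O'.$$

If $k$ has just become active, then one of its inputs was small and is now a unit times $e'$. By (6), $\hat w'_k\in e'\mathcal O'$, while $\hat w_k=0$. If $k$ is inactive in both models, both values are zero. This proves (7).

At least one formerly small input is now large. Otherwise the active indices, and hence the whole computation, would be unchanged. But the old small inputs generate $e'\mathcal O'$, so they cannot all lie in $e'\mathfrak m'$.

The number of large inputs has therefore increased. As there are only $2N$ inputs, finitely many repetitions give the desired model. Fix it for the rest of the proof.

*Step 3: if $w_k$ is not negligible, then $k$ is active.* At $\alpha$, the difference

$$\hat u_k\diamond\hat v_k-\hat w_k \tag{8}$$

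is zero if $k$ is active or has a large negative input. In the remaining case, its absolute value is at most that of a small input. So (8) is negligible. By (3) and induction, every $w_k-\hat w_k$ is negligible. For inactive $k$, this says that $w_k$ is negligible.

*Step 4: the connected set.* Choose regular parameters $z_1,\dots,z_d$ at $\xi$ that include equations of the components of $\Gamma$ through $\xi$. They are analytic coordinates on the real points of $X$ near $\xi$. In a small coordinate cube centered at $\xi$, let $C$ be the set where these equations have the signs they have at $\alpha$.

The set $C$ is connected. The map $\pi$ is an isomorphism over the complement of a hypersurface. By (M1) and (M2), we have $\pi^{-1}(p)\in C$ at $\alpha$ and at $\beta$. Thus $\pi(C)$ is connected and contains a member of each ultrafilter.

For a sufficiently small coordinate cube, $e$ has no zero on $C$, and there is $\gamma>0$ such that $|z|\ge\gamma|e|$ on $C$ for every large input $z$. Each large input therefore has, throughout $C$, its sign at $\alpha$. Each small input is $o(|e|)$ as the point of $C$ tends to $\xi$.

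Consequently (8) is $o(|e|)$ on $C$. By (3) and induction,

$$w_k\circ\pi-\hat w_k=o(|e|)\quad\text{on }C.$$

For active $k$, we have $\hat w_k\ge\gamma|e|/2$ on $C$ by (3). After shrinking the coordinate cube, $w_k>0$ on $\pi(C)$ for every active $k$. Step 3 completes the proof. $\square$

We can now prove the gluing theorem.

**THEOREM 2.1.** *Let $P\subset\mathbb R^d$ be a nonempty polytope. Every continuous selection $F:P\to\mathbb R$ of finitely many elementary functions is the restriction of an elementary function.*

*Proof.* The nearest point map onto $P$ is continuous. At each point it agrees with the orthogonal projection onto the affine hull of some face. Composing $F$ with this map, we may assume that $F$ is a continuous selection, on all of $\mathbb R^d$, of elementary functions $g_1,\dots,g_N$. Choose a cube $Q\supset P$.

The closed sets $S_i:=\{F=g_i\}$ are semialgebraic. To see this, partition $\mathbb R^d$ into finitely many connected semialgebraic sets on which all differences $g_i-g_j$ have constant sign. On each of them, the traces of the $S_i$ form a finite closed cover, and any two traces are equal or disjoint. Each trace is therefore empty or the whole set.

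Fix $\alpha,\beta\in\mathcal U$. Call $i$ and $j$ equivalent if $g_i-g_j$ is negligible. Apply Lemma 2.5 to the non-negligible differences $g_i-g_j$, and let $C$ be the resulting connected set. For inequivalent $i,j$ we have $S_i\cap S_j\cap C=\emptyset$. By connectedness, all indices $i$ with $S_i\cap C\ne\emptyset$ are equivalent.

Choose $i,j$ with $S_i\in\alpha$ and $S_j\in\beta$. Both sets meet $C$, so $g_i-g_j$ is negligible. Let $h$ satisfy (4) for this difference. Then $h_{\alpha\beta}:=g_j+h$ is elementary, and

$$h_{\alpha\beta}\ge F\ \text{ at }\alpha,\qquad h_{\alpha\beta}\le F\ \text{ at }\beta.$$

Keep $\alpha$ fixed. By (C) and continuity, the minimum $h_\alpha$ of finitely many of the functions $h_{\alpha\beta}$ satisfies $h_\alpha\le F$ on $Q$. It also satisfies $h_\alpha\ge F$ at $\alpha$. By (C) and continuity again, the maximum of finitely many of the functions $h_\alpha$ equals $F$ on $Q$. This maximum is elementary by Lemma 2.1. $\square$

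## 3. Characterization of the stable value functions

Two lemmas connect condition (2) with problem (1) and with the preceding section.

**LEMMA 3.1.** *If $F$ is a stable value function on $P$, then $P$ is a finite union of sets on which $F$ has separable increments.*

*Proof.* Let $F=\varphi\circ\omega$, with $\omega$ stable and polynomial. For each $p$, choose a solution $x(p)$ and a multiplier $\lambda(p)$. Omitting the argument $p$, we have

$$Dx+c=A^T\lambda,\qquad\lambda\ge0,\qquad\lambda^T(Ax-b)=0. \tag{9}$$

We first show that $x(\cdot)$ and $\lambda(\cdot)$ are bounded. Since $P$ is compact, it suffices to consider a convergent sequence $p^k\to\bar p$. A subscript $k\ge1$ denotes evaluation at $p^k$.

Let $x_0$ satisfy (a) at $\omega(\bar p)$. For large $k$, all components of $A_kx_0-b_k$ exceed a fixed positive number. Hence the optimal values are bounded above. If $\|x_k\|\to\infty$ along a subsequence, then a limit point $v$ of $x_k/\|x_k\|$ along it satisfies $A(\bar p)v\ge0$ and $v^TD(\bar p)v\le0$, contrary to (b). So $x_k$ is bounded. By (9),

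$$\lambda_k^T(A_kx_0-b_k)=(D_kx_k+c_k)^T(x_0-x_k),$$

and thus $\lambda_k$ is bounded too.

Now put

$$\zeta(p):=\begin{pmatrix}1\\x\\\lambda\end{pmatrix},\qquad H(p):=\begin{bmatrix}0&c^T&b^T\\c&D&-A^T\\b&-A&0\end{bmatrix}.$$

By (9), the three blocks of $H(p)\zeta(p)$ are $2F(p)$, $0$ and $b-Ax$. Partition $P$ according to the set of constraints that hold with equality at $x(p)$. If $p,q$ lie in the same part, then $\lambda(q)$ is supported on these constraints, so $\zeta(q)^TH(p)\zeta(p)=2F(p)$. Since $H$ is symmetric, we obtain

$$F(p)-F(q)=\tfrac12\,\zeta(p)^T\big(H(p)-H(q)\big)\zeta(q).$$

Each entry of $H(p)-H(q)$ has the form $\sum_i(p_i-q_i)h_i(p,q)$ with polynomials $h_i$. Expanding these into monomials gives (2). $\square$

**LEMMA 3.2.** *If $F$ has separable increments on a nonempty bounded set $S$, then $F|_S$ is a selection of finitely many elementary functions.*

*Proof.* Put $L(p):=\operatorname{diag}(p_{i_1},\dots,p_{i_r})$ and write (2) as

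$$F(p)-F(q)=\mu(p)^T\big(L(p)-L(q)\big)\nu(q). \tag{10}$$

The vectors $\ell(p):=\big(1,F(p),\mu(p),L(p)\mu(p)\big)$, $p\in S$, are bounded. Choose $p^0,\dots,p^l\in S$ such that the $\ell(p^j)$ form a basis of their span. Then $\ell(p)=\sum_jy_j(p)\ell(p^j)$, where $y(\cdot)$ is bounded and $\sum_jy_j(p)=1$.

Let $N(p)$ be the matrix, affine in $p$, whose $j$-th row is

$$\Big(F(p^j),\ \ \mu(p^j)^T\big(L(p)-L(p^j)\big)\Big).$$

Rows and columns are numbered from $0$. Fix $p\in S$ and put $x:=(1,\nu(p))$. By (10), every component of $N(p)x$ equals $F(p)$. By the choice of $y$, we have $y^TN(p)=(F(p),0,\dots,0)$.

Subtract row $0$ of $N$ from the other rows, and replace $y_0$ by $1$. Keeping the same notation, we get

$$Nx=(F(p),0,\dots,0)^T,\qquad y^TN=(F(p),0,\dots,0),\qquad x_0=y_0=1. \tag{11}$$

Moreover, $\|x\|_1,\|y\|_1\le\kappa$ for a constant $\kappa\ge1$ independent of $p$.

Call $N_{ij}$ an inner entry if $i,j\ge1$. If there is no nonzero inner entry, then (11) gives $N_{0j}=0$ for $j\ge1$, and so $F(p)=N_{00}$.

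Otherwise choose an inner entry $N_{ij}$ of largest absolute value. By (11), all entries in row $i$ and column $j$ have absolute value at most $\kappa|N_{ij}|$. Delete this row and column, and replace every remaining entry $N_{i'j'}$ by

$$N_{i'j'}-\frac{N_{i'j}N_{ij'}}{N_{ij}}=N_{i'j'}-T_\kappa(N_{i'j},N_{ij'},N_{ij}). \tag{12}$$

The new matrix satisfies (11), with $x_j$ and $y_i$ deleted. After finitely many such steps, the entry in position $(0,0)$ equals $F(p)$.

There are finitely many possible sequences of pivot positions. For each of them, the right-hand side of (12) defines the final entry as an elementary function of $p\in\mathbb R^d$. The function $F|_S$ is a selection of these functions. $\square$

The following theorem is our main result. The sizes of the programs and of the matrix in it are not prescribed.

**THEOREM 3.1.** *Let $P\subset\mathbb R^d$ be a nonempty polytope and let $F:P\to\mathbb R$. The following conditions are equivalent.*

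*(i) $F=\varphi\circ\omega$ for a stable polynomial map $\omega$.*

*(ii) $F=\varphi\circ\omega$ for a stable affine map $\omega$ with $D=0$ and $c$ constant.*

*(iii) $F(p)=\operatorname{val}M(p)$ on $P$, for a matrix $M$ with affine entries.*

*(iv) $F$ is continuous, and $P$ is a finite union of sets on which $F$ has separable increments.*

*Proof.* Clearly (ii) implies (i). By Tam's theorem and Lemma 3.1, (i) implies (iv).

Assume (iv). By Lemma 3.2, $F$ is a continuous selection of finitely many elementary functions. By Theorem 2.1, it is the restriction of an elementary function. Lemma 2.1 gives (iii).

Assume (iii). Let $M$ have $n$ columns, and let the constant $\rho$ be larger than every entry of $M$ on $P$. In the variables $x_1,\dots,x_{n-1},t$, with $x_n:=1-\sum_{j<n}x_j$, consider the problem

$$\min\ t\quad\text{subject to}\quad x\ge0,\qquad t\ge(M(p)x)_i\ \text{ for all }i,\qquad t\le\rho.$$

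Its value is $F(p)$ and its data are affine in $p$. It is strictly feasible, so (a) holds. Its feasible set is bounded, so (b) holds vacuously. This proves (ii). $\square$

**COROLLARY 3.1.** *A continuous selection of finitely many stable value functions on $P$ is a stable value function.*

*Proof.* Condition (iv) passes to continuous selections, because (2) passes to subsets. $\square$

The next theorem treats polynomial pieces, with no assumption on their boundaries.

**THEOREM 3.2.** *(i) Every continuous piecewise polynomial function on a nonempty polytope is the value of a matrix game with affine entries, and of a stable linear program with affine data.*

*(ii) For every continuous piecewise polynomial function $F:\mathbb R^d\to\mathbb R$, there is a matrix $M$ of polynomials such that*

$$F(p)=\min_x\max_y\ y^TM(p)x\qquad\text{for all }p\in\mathbb R^d, \tag{13}$$

*where $x$ and $y$ range over probability vectors.*

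*Proof.* Polynomials have separable increments on bounded sets, so (i) follows from Theorem 3.1.

For (ii), let $F$ be a selection of polynomials $g_1,\dots,g_N$, and take an integer $k\ge1$ larger than their degrees. On $[-1,1]^d\times[0,1]$ define

$$\widetilde F(p,t):=t^kF(p/t)\quad(t>0),\qquad\widetilde F(p,0):=0.$$

This is a selection of the polynomials $t^kg_i(p/t)$. They all vanish at $t=0$, so $\widetilde F$ is continuous. By (i), $\widetilde F=\operatorname{val}\widetilde M$ for a matrix $\widetilde M$ with affine entries.

For $p\in\mathbb R^d$ put $w:=1+\sum_ip_i^2$. The point $(p/w,1/w)$ lies in the above polytope, and

$$F(p)=w^k\widetilde F(p/w,1/w)=\operatorname{val}\big(w^k\widetilde M(p/w,1/w)\big).$$

The last matrix has polynomial entries. $\square$

**EXAMPLE 3.1.** Let $g$ be a polynomial on $\mathbb R^d$, and let $C$ be a union of connected components of $\{g\ne0\}$. The function equal to $g$ on $C$ and to $0$ elsewhere is continuous. It therefore has the form (13), whatever the singularities of $\{g=0\}$ may be.

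**EXAMPLE 3.2.** Let $F(s,t)=s^2t/(s^2+t^2)$ and $F(0,0)=0$. This function is continuous. It equals $T_1\big(s,t,s+T_1(t,t,s)\big)$ where $|t|\le|s|$, and $T_1\big(s,s,t+T_1(s,s,t)\big)$ where $|s|\le|t|$. By Theorem 2.1, Lemma 2.1 and Theorem 3.1, it is a stable value function on $[-1,1]^2$. Thus the denominator of a piece may vanish on the closure of that piece.

The proof of Theorem 3.1 shows that a stable value function is the restriction of an elementary function. In particular, it is Lipschitz and piecewise rational. The next example shows that these two properties cannot replace condition (iv).

**EXAMPLE 3.3.** On $[0,1]^2$ put

$$F(s,t):=\min\{t,\ t^3/s^3\}\quad(s>0),\qquad F(0,t):=t.$$

The second expression is used where $t^2\le s^3$, and its partial derivatives are bounded by $3$ in absolute value there. So $F$ is Lipschitz and piecewise rational. We show that it is not a stable value function.

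Let $V$ be the space of germs, as $\tau\downarrow0$, of convergent power series of the form

$$a_0+a_5\tau^5+a_8\tau^8+\sum_{j\ge10}a_j\tau^j.$$

We claim that $V$ is closed under $\diamond$. It suffices to consider $u,v\in V$ that are positive for small $\tau>0$. Put $z=u+v$. The order of $z$ is at most that of $v$, so $v=\gamma z+h$, where $\gamma$ is a constant and $h\in V$ has larger order than $z$. Then

$$u\diamond v=v-\gamma^2z-2\gamma h-h^2/z.$$

If $z$ has order $0$, $5$ or $8$, then $h^2/z$ has order at least $10$, $11$ or $12$, respectively. If $z$ has order at least $10$, so does $h^2/z$. This proves the claim.

Hence $g(\tau^5,\tau^8)\in V$ for every elementary function $g$. But $F(\tau^5,\tau^8)=\tau^9\notin V$. The linear program in the proof of Theorem 3.1 can also be formed when $M$ has polynomial entries, so $F$ is not the value of a polynomial matrix game either.

We end this section by comparing Theorem 3.2 with earlier representation theorems. Restricting $x$ and $y$ in (13) to unit coordinate vectors gives the Pierce–Birkhoff assertion. That stronger form of representation was proved for piecewise affine functions (see [18]), for $d\le2$ [15], and for splines on partitions by hyperplanes [10]. Partial results for $d=3$ are in [16].

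In arbitrary dimension, representations are also available if denominators are allowed (see [8, 16]). They do not give stable programs at the zeros of the denominators. Theorem 3.2 needs no denominators and no restriction on the dimension or the pieces. It neither uses nor decides the assertion with pure strategies.

## 4. Concluding remarks

Conditions (a) and (b) of [20] identify the data at which the optimal value of (1) is finite and continuous. Theorem 3.1 identifies the functions that arise when such data vary polynomially over a polytope. Indefinite objectives and polynomial dependence produce no functions beyond those given by linear objectives and affine dependence.

The theorem also gives a converse to the piecewise quadratic question discussed in [20]. Once the constraint matrix may vary, every continuous piecewise quadratic function on a polytope is a stable value function, whether its pieces are polyhedral or curved.

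Our construction uses resolution of singularities and compactness, and gives no bound on the size of the resulting linear program. It therefore says nothing about the complexity of solving (1). It would be useful to have such bounds, and to know whether one can decide algorithmically if a given piecewise rational function satisfies condition (iv).

## References

1. D. Alvis, B. L. Johnston and J. J. Madden, Complete ideals defined by sign conditions and the real spectrum of a two-dimensional local ring, *Mathematische Nachrichten* 174, 1995, 21–34.
2. W. N. Anderson and R. J. Duffin, Series and parallel addition of matrices, *Journal of Mathematical Analysis and Applications* 26, 1969, 576–594.
3. C. Arf, Une interprétation algébrique de la suite des ordres de multiplicité d'une branche algébrique, *Proceedings of the London Mathematical Society* (2) 50, 1948, 256–287.
4. B. Bank, J. Guddat, D. Klatte, B. Kummer and K. Tammer, Non-Linear Parametric Optimization, Akademie-Verlag, Berlin, 1982.
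5. G. Birkhoff and R. S. Pierce, Lattice-ordered rings, *Anais da Academia Brasileira de Ciências* 28, 1956, 41–69.
6. J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.
7. L. Boveroux, M. Carvalho, A. Lodi and Q. Louveaux, On the complexity of linear programs with parametric constraint matrices, arXiv:2610.20422, 2026.
8. C. N. Delzell, On the Pierce–Birkhoff conjecture over ordered fields, *Rocky Mountain Journal of Mathematics* 19, 1989, 651–668.
9. J. Kollár, Lectures on Resolution of Singularities, Princeton University Press, Princeton, 2007.
10. Z. Lai and L.-H. Lim, Pierce–Birkhoff conjecture is true for splines, arXiv preprint, 2025.
11. G. M. Lee, N. N. Tam and N. D. Yen, On the optimal value function of a linearly perturbed quadratic program, *Journal of Global Optimization* 32, 2005, 119–134.
12. J. Lipman, Stable ideals and Arf rings, *American Journal of Mathematics* 93, 1971, 649–685.
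13. F. Lucas, J. J. Madden, D. Schaub and M. Spivakovsky, On connectedness of sets in the real spectra of polynomial rings, *Manuscripta Mathematica* 128, 2009, 505–547.
14. J. J. Madden, Pierce–Birkhoff rings, *Archiv der Mathematik* 53, 1989, 565–570.
15. L. Mahé, On the Pierce–Birkhoff conjecture, *Rocky Mountain Journal of Mathematics* 14, 1984, 983–985.
16. L. Mahé, On the Pierce–Birkhoff conjecture in three variables, *Journal of Pure and Applied Algebra* 211, 2007, 459–470.
17. M. Nouiehed, J.-S. Pang and M. Razaviyayn, On the pervasiveness of difference-convexity in optimization and statistics, *Mathematical Programming* 174, 2019, 195–222.
18. S. Ovchinnikov, Max-min representation of piecewise linear functions, *Beiträge zur Algebra und Geometrie* 43, 2002, 297–302.
19. L. S. Shapley and R. N. Snow, Basic solutions of discrete games, in: Contributions to the Theory of Games I, Princeton University Press, Princeton, 1950, 27–35.
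20. N. N. Tam, Continuity of the optimal value function in indefinite quadratic programming, *Journal of Global Optimization* 23, 2002, 43–61.
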